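# Recursive and non-recursive local averages: optimal risk up to smoothness two without regularity of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression estimator with nonnegative weights is exposed to a first-order bias wherever the design is uneven, above all at the boundary. Bernstein polynomials remove the effect of this bias on the integrated risk when the design has a smooth positive density on an interval. We show that no regularity of the design is needed. Suppose that the regression function has a bounded Hölder norm of known order $\beta\in(1,2]$ and that the conditional variance is bounded. For every design on $\mathbb R^d$ with a finite moment of order larger than $2\beta$, one convex combination of the responses, with weights computed from the covariates alone, has mean integrated squared error $O(n^{-2\beta/(2\beta+d)})$. For our non-recursive estimator, the integral of the pointwise maximal risk has the same leading constant as for the best linear estimator with signed weights. Our recursive estimator stores $d+3$ numbers per point. At every point and sample size it is minimax among local averages, up to a factor depending only on the ratio of the smoothness and noise bounds. Finally, take $\beta=2$, a density bounded above and below on any convex body, and errors with bounded conditional moments of order $p\ge2$. Then local averages can attain the $L^p$ rate $n^{-2/(d+4)}$ if and only if $p\le d+4$.

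2020 *Mathematics Subject Classification.* 62G08, 62L20, 62C20, 52A20.

*Key words and phrases.* Local averaging; Boundary effect; Stochastic approximation; Distribution-free rate; Minimax risk.

## 1. Introduction

Consider an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. We call the law $\mu$ of $X$ the design, and we wish to estimate $r(x)=\mathbb E[Y|X=x]$. The oldest estimators are local averages, that is, convex combinations of the responses with weights determined by the covariates (Stone [22]). The Nadaraya–Watson, nearest neighbor and partitioning estimators are of this kind. A local average stays in the range of the data, and applied to the indicators $\mathbb 1_{\{Y_i\le y\}}$ it returns a distribution function.

The weakness of local averages is that the slope of $r$ enters the bias whenever the covariates used are not centered at $x$. For smoothness $\beta\le1$ this does no harm. Kernel estimators then reach Stone's optimal rate $n^{-2\beta/(2\beta+d)}$ [23] for every bounded design (Györfi et al. [10]), and for unbounded designs under a moment condition (Kohler et al. [13]). For $\beta=2$, however, the mean integrated squared error ($MISE$) of the Nadaraya–Watson estimator is in general of order $n^{-3/4}$ instead of $n^{-4/5}$, even for the uniform design on $[0,1]$. Local linear smoothing [6, 7] and least squares [10] recover the optimal rate, but they use negative weights.

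Several corrections keep the weights nonnegative. Mammen and Marron [14] recenter the kernel and Hall et al. [11] reweight it, which removes the design bias at interior points of a regular density. Mourtada et al. [17] prove that Mondrian forests are rate optimal for a positive Lipschitz density on a cube, for $\beta\le3/2$ on the whole cube and for $\beta\le2$ away from its boundary. On an interval, Bernstein and beta weights also deal with the boundary; see Tenbusch [24] and Brown and Chen [4].

Our starting point is the work of Slaoui and Jmaei [21]. They study a non-recursive Bernstein estimator and a recursive one in the line of Révész [18] and Mokkadem et al. [16]. For a smooth positive density on $[0,1]$ they obtain a $MISE$ of order $n^{-4/5}$, although the risk at the two edges is of order $n^{-2/3}$. Bernstein weights are built for a known interval. This leaves the question of what nonnegativity costs when the support is unknown and may have corners, gaps or a fractal boundary, and when the density is rough, vanishes or does not exist.

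We answer this question for $1<\beta\le2$ and a bounded conditional variance.

* Nonnegativity costs nothing in the rate of the $MISE$, for any design with a moment of order larger than $2\beta$ (Theorem 4.2). The nonzero weights can even be taken equal (Proposition 5.1).
* For the same designs, it costs nothing in the leading constant of the integrated pointwise maximal risk (Theorem 3.1).
* One Robbins–Monro recursion is within a constant factor of the best local average at every point of every design (Theorem 4.1).
* For $\beta=2$ and a density bounded above and below on a convex body, nonnegativity costs a power of $n$ in $L^p$ exactly when $p>d+4$, whatever the shape of the body (Theorem 5.1).

To our knowledge, no local average was known to have the optimal distribution-free rate for any $\beta>1$. The range $\beta\le2$ cannot be enlarged, by Theorem 5.1(2).

The method is to move the window until the covariates it selects balance around $x$. This succeeds unless some slightly enlarged ball through $x$ has very small mass. The main step, Lemma A.1, shows that under any probability measure few points have this defect.

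Section 2 fixes the assumptions and notations. Sections 3 and 4 treat the non-recursive and the recursive estimator. Section 5 applies the method to $L^p$ losses and to equal weights, and Section 6 concludes. All proofs are in the Appendix.

## 2. Assumptions and Notations

**Definition 2.1.** An estimator $\bar r(x)=\sum_{i=1}^n w_iY_i$ is *linear* if the $w_i$ are measurable functions of $(x,X_1,\dots,X_n)$. It is a *local average* if in addition $w_i\ge0$ and $\sum_iw_i=1$.

In lower bounds the weights may depend on $\mu$. Those of our estimators do not.

Fix $\beta\in(1,2]$, $L>0$ and $\sigma>0$. We write $S$ for the support of $\mu$, $\lambda$ for Lebesgue measure, $\omega_d$ for the volume of the unit ball, and $f$ for the density of the absolutely continuous part of $\mu$. We set

$$
\kappa=\frac{2\beta}{2\beta+d},\qquad \tau=32L^2+2\sigma^2,\qquad 
c_*=\frac{dL^2}{d+2\beta}\left(\frac{\sigma^2(d+\beta)(d+2\beta)}{L^2\omega_d\,\beta d}\right)^{\kappa},
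$$

$$
\zeta_x(z)=\frac{z-x}{\max(1,|z-x|/2)},\qquad \xi_x(z)=L\big(\zeta_x(z),|\zeta_x(z)|^\beta\big)\in\mathbb R^{d+1}.
$$

Thus $\zeta_x(z)=z-x$ when $|z-x|\le2$. When $x$ is fixed we write $\zeta_i=\zeta_x(X_i)$ and $\xi_i=\xi_x(X_i)$.

For $x\in S$, let $\mathcal T_x$ be the class of Borel functions $r$ for which there is a vector $a$ with $|a|\le L$ and

$$
|r(z)-r(x)-\langle a,\zeta_x(z)\rangle|\le L|\zeta_x(z)|^\beta,\qquad z\in S.
$$

Finally, let $\Lambda(\mu)=\inf\sum_j\mu(A_j)^{1-\kappa}$, where the infimum is over countable Borel partitions of $\mathbb R^d$ in which each $A_j$ lies in a ball of radius one. Our assumptions are the following.

* $(A1)$ $\Lambda(\mu)<\infty$.
* $(A2)$ $r\in\mathcal T_x$ for every $x\in S$.
* $(A3)$ $\mathrm{Var}[Y|X]\le\sigma^2$.

Assumption $(A1)$ concerns only the tails of $\mu$. We have $\Lambda(\mu)=1$ for every design in a unit ball. More generally, $(A1)$ holds if $\mathbb E|X|^s<\infty$ for some $s>2\beta$. To see this, take congruent cubes $A_j$ with centers $z_j$ and apply Hölder's inequality with the weights $(1+|z_j|)^s$, noting that $s(1-\kappa)/\kappa>d$.

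Assumption $(A2)$ holds, for example, if $|r|\le L/2$, $|\nabla r|\le L/2$ and $|\nabla r(z)-\nabla r(z')|\le L|z-z'|^{\beta-1}$ on $\mathbb R^d$.

For a given design, the *maximal risk at $x$* is

$$
\mathcal R(\bar r,x)=\sup\mathbb E\big(\bar r(x)-r(x)\big)^2,
$$

where the supremum is over $r\in\mathcal T_x$ and over all conditional laws of $Y$ with mean $r(X)$ that satisfy $(A3)$. Under $(A2)$ and $(A3)$,

$$
MISE(\bar r):=\mathbb E\int(\bar r-r)^2d\mu\le\int\mathcal R(\bar r,x)\,\mu(dx).
$$

Our bounds on maximal risks are Borel functions of $x$, so integrals of maximal risks may be read as upper or as lower integrals.

## 3. Non-recursive estimator

For a probability vector $w=(w_1,\dots,w_n)$, put

$$
Q_x(w)=L^2\Big(\Big|\sum_iw_i\zeta_i\Big|+\sum_iw_i|\zeta_i|^\beta\Big)^2+\sigma^2\sum_iw_i^2 .
$$

If $r\in\mathcal T_x$ and $(A3)$ holds, the two terms bound the squared conditional bias and the conditional variance. Hence every local average satisfies

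$$
\mathbb E\big[(\bar r(x)-r(x))^2\,\big|\,X_1,\dots,X_n\big]\le Q_x(w).\tag{1}
$$

Let $\widehat w$ be the unique probability vector minimizing $Q_x$, and define

$$
\widehat r_n(x)=\sum_{i=1}^n\widehat w_iY_i,\qquad \widehat R_n(x)=Q_x(\widehat w).\tag{2}
$$

Choosing weights by minimizing a risk bound goes back to Sacks and Ylvisaker [20]; see also Roll et al. [19]. The next theorem evaluates the minimum under the sign constraint.

**Theorem 3.1.** *Let Assumption $(A1)$ hold. Then*

$$
\lim_{n\to\infty}n^{\kappa}\int\mathcal R(\widehat r_n,x)\,\mu(dx)
=\lim_{n\to\infty}n^{\kappa}\int\inf_{\bar r\ \mathrm{linear}}\mathcal R(\bar r,x)\,\mu(dx)
=c_*\int_{\mathbb R^d}f^{1-\kappa}\,d\lambda .
$$

*Remark 3.1.* For $\beta=2$, $c_*(nf(x))^{-\kappa}$ is the classical linear minimax risk at an interior point of a regular design [6, 7]. Theorem 3.1 says that a local average achieves the integral of this interior formula. The boundary, the irregularities of $f$ and the singular part of $\mu$ contribute nothing at this order. Unless $\mu$ is purely singular, the ratio of the two integrals therefore tends to one. The statement has the form of Zador's theorem in quantization [9].

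## 4. Recursive estimator

We use the Robbins–Monro form of Révész's algorithm, with a gain chosen to minimize the next risk bound. Fix $x$ and start from $r_1(x)=Y_1$, $v_1=\xi_1$ and $R_1=|\xi_1|^2+\sigma^2$. For $n\ge2$, put

$$
G_n=R_{n-1}-\langle v_{n-1},\xi_n\rangle,\qquad H_n=R_{n-1}-2\langle v_{n-1},\xi_n\rangle+|\xi_n|^2+\sigma^2,
$$

and, with $\gamma_n=\min(1,G_n^+/H_n)$,

$$
\begin{aligned}
r_n(x)&=r_{n-1}(x)+\gamma_n\big(Y_n-r_{n-1}(x)\big),\\
v_n&=v_{n-1}+\gamma_n(\xi_n-v_{n-1}),\\
R_n&=R_{n-1}-2\gamma_nG_n+\gamma_n^2H_n .
\end{aligned}\tag{3}
$$

The estimator $r_n$ is a local average. It stores $d+3$ numbers, and an update takes $O(d)$ operations. The step is the line search of Gilbert's minimum norm algorithm [8], applied once to each incoming observation.

For $\beta=2$ and $|X_n-x|\le2$, the factor $G_n^+$ is an Epanechnikov kernel in $X_n$. Its center is moved away from the side of $x$ that has so far received too much weight.

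### 4.1. At an arbitrary point

Define

$$
\varrho_n(x)=\inf\left\{\Big|\int\xi_x\,g\,d\mu\Big|^2+\frac{\sigma^2}{n}\int g^2d\mu\ :\ g\ge0,\ \int g\,d\mu=1\right\}.
$$

**Theorem 4.1.** *For every design $\mu$, every $x\in S$ and every $n\ge1$,*

$$
\varrho_n(x)\le\inf_{\bar r\ \mathrm{local\ average}}\mathcal R(\bar r,x)\le\mathcal R(r_n,x)\le2\,\mathbb ER_n\le16\Big(1+\frac{16L^2}{\sigma^2}\Big)\varrho_n(x).
$$

The competing local averages may store the whole sample and know $\mu$. The factor does not depend on $d$, $\beta$, $\mu$, $x$ or $n$.

### 4.2. Edges and corners

**Corollary 4.1.** *Let $\beta=2$, let $S$ be a cube of diameter at most $2$, and let $\mu$ have a density bounded above and below by positive constants on $S$. If $x$ lies in the relative interior of a face of codimension $j\in\{0,\dots,d\}$, then*

$$
\mathcal R(r_n,x)\asymp\inf_{\bar r\ \mathrm{local\ average}}\mathcal R(\bar r,x)\asymp n^{-4/(d+j+4)}.
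$$

*Remark 4.1.* For $d=1$ these are the rates $n^{-4/5}$ and $n^{-2/3}$ of [21], so no local average improves on the edge rate found there. In [21] the two rates require Bernstein polynomials of different orders, and the admissible stepsizes depend on $f(x)$. Algorithm (3) attains both rates with no information on the design.

### 4.3. The $MISE$ of $r_n$

**Theorem 4.2.** *There is an absolute constant $C_0$ such that, under Assumption $(A1)$, for every $n\ge1$,*

$$
\int\mathcal R(r_n,x)\,\mu(dx)\le C_0\,(L^2+\sigma^2)\,\Lambda(\mu)\,n^{-2\beta/(2\beta+d)}.
$$

*The same bound holds for $\widehat r_n$. Under $(A1)$–$(A3)$ it therefore bounds $MISE(r_n)$ and $MISE(\widehat r_n)$.*

*Remark 4.2.* No estimator has a better exponent for the uniform design on a cube [23]. The weights depend only on $\beta$ and $L/\sigma$. Since $L$ and $\sigma$ may both be replaced by their maximum, running the algorithm with $L/\sigma=1$ gives the optimal rate without knowledge of either.

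*Remark 4.3.* Suppose that $x\mapsto\mathbb P(Y\le y|X=x)$ satisfies $(A2)$ for every $y$. Applying the same weights, computed with $\sigma=1/2$, to all the indicators $\mathbb 1_{\{Y_i\le y\}}$ gives a distribution function in $y$. It satisfies the bound of Theorem 4.2 for every $y$.

## 5. Applications

### 5.1. The boundary effect under $L^p$ loss

Nonnegative weights slow down the convergence on the boundary, and yet the $MISE$ does not detect this. We now find the losses that do. For $p\ge2$, let

$$
\mathcal L_p(\bar r)=\sup\mathbb E\int|\bar r-r|^p\,d\mu,
$$

where the supremum is over the models satisfying $(A2)$ and $\mathbb E[|Y-r(X)|^p|X]\le\sigma^p$.

**Theorem 5.1.** *Let $\beta=2$ and $2\le p<\infty$. Let $S$ be a convex body in the unit ball of $\mathbb R^d$, and let $\mu$ have a density with $0<f_0\le f\le f_1<\infty$ on $S$. There are positive constants $c$ and $C$, independent of $n$, with the following properties.*

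1. *Both $\mathcal L_p(r_n)$ and $\mathcal L_p(\widehat r_n)$ are at most $Cn^{-2p/(d+4)}$ if $p\le d+4$, and at most $Cn^{-(p+d)/(d+2)}$ if $p>d+4$.*
2. *Every local average satisfies*
$$
\mathcal L_p(\bar r)\ge c\max\big\{n^{-2p/(d+4)},\,n^{-2(p+1)/(d+5)}\big\},
$$
*even if the supremum is restricted to polynomials $r$ of degree at most two.*

*In particular, local averages can attain $\mathcal L_p^{1/p}=O(n^{-2/(d+4)})$ if and only if $p\le d+4$.*

The threshold is the same for balls, polytopes and bodies with irregular boundary, and there is no logarithmic loss at $p=d+4$.

### 5.2. Equal weights

The optimal rate is also attained by the arithmetic mean of a subsample. The selection rule below is in the spirit of Blackwell's approachability [3].

Let $\Pi$ be the projection onto the closed unit ball, and start from $k=0$ and $\theta=0$. Read $X_1,\dots,X_n$ in turn, and accept $X_i$ if

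$$
\langle\theta,X_i-x\rangle+|X_i-x|^2\le(k+1)^{-1/\beta}.\tag{4}
$$

After an acceptance, replace $k$ by $k+1$ and $\theta$ by $\Pi(\theta+X_i-x)$. Let $\widetilde r_n(x)$ be the mean of the accepted responses, or $Y_1$ if there are none.

**Proposition 5.1.** *Under Assumption $(A1)$, the bound of Theorem 4.2 holds for $\widetilde r_n$, with $C_0$ replaced by a constant depending only on $\beta$.*

## 6. Conclusion

For smoothness $1<\beta\le2$, the loss of integrated squared accuracy of classical local averages comes from the position of their windows and not from the sign of their weights. Once the window is balanced around the estimation point, the optimal rate and the linear minimax constant are reached under a tail condition on the design alone. For $\beta=2$ and densities bounded above and below on convex bodies, the remaining boundary effect changes the $L^p$ rate exactly when $p>d+4$.

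Some limits should be noted. The order $\beta$ is assumed known. The constant of Theorem 3.1 concerns the integral of the pointwise maximal risk and the comparison with linear estimators. We do not claim that the recursive estimator attains this constant.

## Appendix A. Proofs

### A.1. Technical lemmas

For $|\theta|\le1$ and $0<h\le1$, define the window and the depth

$$
W(x,\theta,h)=\{z:\langle\theta,z-x\rangle+|z-x|^2\le h^2\},\qquad D_h(x)=\inf_{|\theta|\le1}\mu\big(W(x,\theta,h)\big).
$$

The window is a ball centered at $x-\theta/2$, and its points satisfy $|z-x|<2$. The function $D_h$ is an analogue of Tukey's depth [25], with balls in place of half-spaces.

The map $\theta\mapsto\mu(W(x,\theta,h))$ is upper semicontinuous. The infimum may therefore be restricted to the set $\Theta$ of rational points of the unit ball, and $D_h$ is Borel. It is also nondecreasing in $h$, so

$$
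s_n(x)=\inf\{h^{2\beta}:\ 0<h\le1,\ nh^{2\beta}D_h(x)\ge1\}
$$

is Borel. We call the values of $h$ in this set *admissible*, and put $s_n(x)=1$ if there are none.

The first lemma groups the pairs $(x,\theta)$ according to the single vector $x-\theta/4$. This change of variables is Minty's parametrization [15], and a related device underlies Dudley's approximation of convex bodies [5].

**Lemma A.1.** *Let $V$ be a Borel set of diameter at most $h$, and let $t>0$. The set*

$$
F(V,h,t)=\{x:\ x-\theta/4\in V\text{ and }\mu(W(x,\theta,h))<t\text{ for some }\theta\in\Theta\}
$$

*has $\mu$-measure at most $2t$.*

*Proof.* Write $F$ for this Borel set. For $x\in F$, take the first suitable $\theta$ in an enumeration of $\Theta$, and put $u=x-\theta/4$ and $W_x=W(x,\theta,h)$. For $x,x'\in F$ we have $\theta-\theta'=4(x-x')-4(u-u')$. Therefore

$$
\begin{aligned}
&\big(\langle\theta,x'-x\rangle+|x'-x|^2\big)+\big(\langle\theta',x-x'\rangle+|x-x'|^2\big)\\
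&\qquad=4\langle u-u',x-x'\rangle-2|x-x'|^2\le2|u-u'|^2\le2h^2 .
\end{aligned}
$$

So $x'\in W_x$ or $x\in W_{x'}$. Integrating over $F\times F$ gives

$$
\mu(F)^2\le2\int_F\mu(W_x)\,\mu(dx)\le2t\,\mu(F).\qquad\square
$$

**Lemma A.2.** *Let $A$ be a Borel subset of a ball of radius one.*

*(i) We have $n^\kappa\int_As_n\,d\mu\le5\cdot6^4\,\mu(A)^{1-\kappa}$.*

*(ii) If $\lambda(A)=0$, then $n^\kappa\int_As_n\,d\mu\to0$.*

*Proof.* (i) For $x\in A$, the points $x-\theta/4$ lie in a ball of radius $5/4$. This ball can be partitioned into at most $(1+5/h)^d\le(6/h)^d$ Borel sets of diameter at most $h$. By Lemma A.1,

$$
\mu\{x\in A:D_h(x)<t\}\le2\cdot6^d\,t\,h^{-d}.\tag{5}
$$

If $s_n(x)>s>0$, then $s<1$ and $D_h(x)<1/(ns)$ for $h=s^{1/(2\beta)}$. Since $1/\kappa=1+d/(2\beta)$, it follows that

$$
\mu\{x\in A:n^\kappa s_n(x)>y\}\le\min\{\mu(A),\,2\cdot6^dy^{-1/\kappa}\}.\tag{6}
$$

The integral of the right-hand side over $y>0$ is $(1-\kappa)^{-1}(2\cdot6^d)^\kappa\mu(A)^{1-\kappa}$. As $\kappa\le4/(d+4)$, we have $(1-\kappa)^{-1}\le5$ and $(2\cdot6^d)^\kappa\le6^4$.

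(ii) By (i) and inner regularity, we may assume that $A$ is compact. Tile $\mathbb R^d$ by cubes of diameter $h/2$, and write $A^\delta$ for the $\delta$-neighborhood of $A$. Every $x\in A$ with $D_h(x)<t$ has a first $\theta\in\Theta$ with $\mu(W(x,\theta,h))<t$. We distinguish two cases.

Suppose that $|\theta|\le\sqrt h$. Then $x-\theta/4$ lies in a cube contained in $A^{\sqrt h}$. By Lemma A.1, these points $x$ have total mass at most $C_d\,t\,h^{-d}\lambda(A^{\sqrt h})$.

Suppose that $|\theta|>\sqrt h$. For $\rho\in[1/4,1]$, dividing the defining inequality by $\rho$ shows that

$$
W(x,\rho\theta,h/2)\subset W(x,\theta,h).
$$

The points $x-\rho\theta/4$ with $\rho$ rational are dense in a segment of length at least $3\sqrt h/16$. Hence $x\in F(V,h/2,t)$ for at least $3/(8\sqrt h)$ cubes $V$. At most $C_dh^{-d}$ cubes occur in total. Summing Lemma A.1 over them shows that these points $x$ have mass at most $C_d\,t\,h^{-d}\sqrt h$.

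Thus (5) holds with $2\cdot6^d$ replaced by $C_d(\lambda(A^{\sqrt h})+\sqrt h)$, which tends to zero with $h$. The left-hand side of (6) therefore tends to zero for each $y>0$, and dominated convergence gives (ii). $\square$

**Lemma A.3.** *Algorithm (3) has the following properties.*

*(i) The weights $w$ of $r_n(x)$ form a probability vector, and $\widehat R_n(x)\le Q_x(w)\le2R_n$.*

*(ii) We have $R_1\le\tau$ and $0<R_n\le R_{n-1}-(G_n^+)^2/\tau$.*

*(iii) For every integer $q\ge1$, we have $(\mathbb ER_n^q)^{1/q}\le5q\,\tau\,s_n(x)$.*

*Proof.* We claim that $v_n=\sum_iw_i\xi_i$ and $R_n=|v_n|^2+\sigma^2\sum_iw_i^2$. Indeed, replacing $w$ by $((1-\gamma)w,\gamma)$ changes the last expression from $R_{n-1}$ to $R_{n-1}-2\gamma G_n+\gamma^2H_n$, so the claim follows by induction. It implies (i).

The values of $\xi_x$ have squared norm at most $20L^2$ and squared mutual distances at most $32L^2$. The same holds for their convex combinations. Hence $R_1\le\tau$, and, with $w$ denoting the weights at time $n-1$,

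$$
\begin{aligned}
H_n&=|v_{n-1}-\xi_n|^2+\sigma^2\Big(1+\sum_iw_i^2\Big)\in(0,\tau],\\
G_n&=\langle v_{n-1},v_{n-1}-\xi_n\rangle+\sigma^2\sum_iw_i^2\le\tau .
\end{aligned}
$$

The gain $\gamma_n$ minimizes $-2\gamma G_n+\gamma^2H_n$ on $[0,1]$. Comparison with $\gamma=G_n^+/\tau$ proves (ii).

We turn to (iii). If no $h$ is admissible, it follows from $R_n\le\tau$. Otherwise fix an admissible $h$. For $2\le j\le n$, write $v_{j-1}=\sqrt{R_{j-1}}\,(u,u')$ with $|u|\le1$ and $0\le u'\le1$. Call step $j$ a success if $X_j\in W(x,h^{2-\beta}u,h)$. Given the past, a success has probability at least $D_h(x)$.

We have $|\zeta_j|^\beta\le h^\beta+h^{\beta-2}|\zeta_j|^2$. A success therefore implies $\langle u,\zeta_j\rangle+|\zeta_j|^\beta\le2h^\beta$, and so

$$
G_j\ge R_{j-1}-2Lh^\beta\sqrt{R_{j-1}} .
$$

Suppose that $R_n\ge16L^2h^{2\beta}$. Since $(R_j)$ is nonincreasing, each success gives $G_j\ge R_{j-1}/2$. By (ii), it then increases $1/R_j$ by at least $1/(4\tau)$. Thus, if $N$ is the number of successes, we have in all cases

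$$
R_n\le\max\Big\{16L^2h^{2\beta},\frac{4\tau}{N+1}\Big\}.
$$

The variable $N$ stochastically dominates a binomial variable $M$ with parameters $n-1$ and $D_h(x)$. The binomial formula gives

$$
\mathbb E(M+1)^{-q}\le q!\;\mathbb E\prod_{i=1}^q(M+i)^{-1}\le q!\,(nD_h(x))^{-q}\le(qh^{2\beta})^q .
$$

Hence $(\mathbb ER_n^q)^{1/q}\le(1+4q)\tau h^{2\beta}$, and we take the infimum over $h$. $\square$

**Lemma A.4.** *Let $\bar r$ be a linear estimator with $\mathcal R(\bar r,x)<\infty$. There is $g\in L^2(\mu)$ with $\int g\,d\mu=1$, nonnegative if $\bar r$ is a local average, with the following property. If $r$ is bounded and the errors are independent of the covariates and equal to $\pm\sigma$ with probability $1/2$, then*

$$
\mathbb E(\bar r(x)-r(x))^2\ge\Big(\int(r-r(x))\,g\,d\mu\Big)^2+\frac{\sigma^2}{n}\int g^2d\mu .
$$

*Proof.* The class $\mathcal T_x$ contains all constants. Finiteness of the maximal risk therefore forces $\sum_iw_i=1$ almost surely and $\mathbb E\sum_iw_i^2<\infty$. Put $g(z)=\sum_i\mathbb E[w_i|X_i=z]$. Then $\mathbb E\sum_iw_i\varphi(X_i)=\int\varphi g\,d\mu$ for bounded $\varphi$, and $\int g^2d\mu\le n\,\mathbb E\sum_iw_i^2$. The risk equals

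$$
\mathbb E\Big(\sum_iw_i(r(X_i)-r(x))\Big)^2+\sigma^2\,\mathbb E\sum_iw_i^2,
$$

and Jensen's inequality concludes the proof. $\square$

**Lemma A.5.** *Let $\beta=2$, let $S$ have diameter at most $2$, and let $\mu$ have a density bounded by $f_1$. Let $0\le j\le d$ and $b=n^{-2/(d+j+4)}$. Suppose that there are orthonormal vectors $e_1,\dots,e_j$ with $\langle e_i,z-x\rangle\ge-2b$ for all $z\in S$. Then $\varrho_n(x)\ge cb^2$, where $c>0$ depends only on $d$, $f_1$, $L$ and $\sigma$.*

*Proof.* It suffices to consider densities $g$ with $|\int\xi_xg\,d\mu|\le Lb$. The function

$$
\varphi(z)=|z-x|^2+\sum_{i=1}^j\big(\langle e_i,z-x\rangle+2b\big)
$$

is a sum of nonnegative terms on $S$, and $\int\varphi g\,d\mu\le(1+3d)b$. By Markov's inequality, the set $A=\{z\in S:\varphi(z)\le2(1+3d)b\}$ satisfies $\int_Ag\,d\mu\ge1/2$. This set has width $O(b)$ in the directions $e_i$ and $O(\sqrt b)$ in the others, so $\mu(A)\le Cb^{(d+j)/2}$. The Cauchy–Schwarz inequality gives $n^{-1}\int g^2d\mu\ge1/(4n\mu(A))\ge cb^2$. $\square$

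### A.2. Proof of Theorem 3.1

Define $a>0$, $m$ and the kernel $K$ by

$$
a^{2\beta+d}=\frac{\sigma^2(d+\beta)(d+2\beta)}{L^2\omega_d\,\beta d},\qquad m=\frac{d\,a^\beta}{d+2\beta},\qquad K(u)=\frac{(c_*-L^2m|u|^\beta)^+}{\sigma^2}.
$$

We have $c_*=L^2ma^\beta$, so $K$ is supported on $\{|u|\le a\}$. Integration in polar coordinates gives

$$
\int K=1,\qquad\int|u|^\beta K=m,\qquad L^2m^2+\sigma^2\int K^2=c_*.\tag{7}
$$

Let $N_0$ be a Lebesgue null Borel set carrying the singular part of $\mu$. By the differentiation theorem there is a Borel set $E\subset S\setminus N_0$, with $\mu(E\cup N_0)=1$, at every point $x$ of which $0<f(x)<\infty$ and the measure $|\mu-f(x)\lambda|$ gives mass $o(\rho^d)$ to the ball of radius $\rho$ around $x$.

Fix $x\in E$. Put $h=(nf(x))^{-1/(2\beta+d)}$ and $U(z)=(z-x)/h$, and take $n$ so large that $ah\le2$. Since $nh^{2\beta}=1/(f(x)h^d)$, every bounded, compactly supported Borel function $\varphi$ satisfies

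$$
nh^{2\beta}\int\varphi(U)\,d\mu\to\int\varphi\,d\lambda .\tag{8}
$$

*Lower bound.* Let $\bar r$ be linear with finite maximal risk. Apply Lemma A.4 with $r=L\,\mathrm{sign}(g)|\zeta_x|^\beta\in\mathcal T_x$, and put $I=\int|g||\zeta_x|^\beta d\mu$. We use the inequalities

$$
I^2\ge2mh^\beta I-m^2h^{2\beta},\qquad g^2/n\ge2h^{2\beta}|g|K(U)-nh^{4\beta}K(U)^2 .
$$

They give

$$
\frac{\mathcal R(\bar r,x)}{h^{2\beta}}\ge2\int|g|\Big(L^2m\frac{|\zeta_x|^\beta}{h^\beta}+\sigma^2K(U)\Big)d\mu-L^2m^2-\sigma^2nh^{2\beta}\int K(U)^2d\mu .
$$

The expression in parentheses is at least $c_*$ everywhere, and $\int|g|\,d\mu\ge1$. By (7) and (8), the right-hand side is at least $c_*-o(1)$, uniformly in $\bar r$. Since $h^{2\beta}=(nf(x))^{-\kappa}$, Fatou's lemma yields

$$
\liminf_n n^\kappa\int\inf_{\bar r\ \mathrm{linear}}\mathcal R(\bar r,x)\,\mu(dx)\ge c_*\int f^{1-\kappa}d\lambda .\tag{9}
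$$

*Upper bound at a point of $E$.* Put $U_i=U(X_i)$ and $\nu_n(\varphi)=h^{2\beta}\sum_i\varphi(U_i)$. Fix a small $\varepsilon>0$. Let $\Omega_n$ be the event that $|\nu_n(\varphi)-\int\varphi|\le\varepsilon$ whenever $\varphi$ is $K$, $K^2$, $|u|^\beta K$, or an entry of $uK$ or $uu^\top K$. By (8) and Bernstein's inequality, $\mathbb P(\Omega_n^c)\le C\exp(-ch^{-2\beta})$ for large $n$.

On $\Omega_n$, the vector $\eta=-\nu_n(uu^\top K)^{-1}\nu_n(uK)$ is well defined and is $O(\varepsilon)$, because $\int uK=0$. The weights proportional to $K(U_i)(1+\langle\eta,U_i\rangle)$ are therefore nonnegative. After normalization they satisfy

$$
w_i=(1+O(\varepsilon))\,h^{2\beta}K(U_i),\qquad\sum_iw_i\zeta_i=0 .
$$

By (7), $\widehat R_n(x)\le Q_x(w)\le(c_*+O(\varepsilon))h^{2\beta}$ on $\Omega_n$. Outside $\Omega_n$ we use $\widehat R_n(x)\le2\tau$. Writing $\psi_n(x)=n^\kappa\mathbb E\widehat R_n(x)$, we obtain

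$$
\limsup_n\psi_n(x)\le c_*f(x)^{-\kappa},\qquad x\in E.\tag{10}
$$

*Integration.* Lemma A.3 gives $\psi_n\le10\tau n^\kappa s_n$. Take a partition $(A_j)$ as in the definition of $\Lambda(\mu)$, with $\sum_j\mu(A_j)^{1-\kappa}<\infty$. By Lemma A.2(i), applied to all Borel subsets of $A_j$, the sequence $(\psi_n)$ is uniformly integrable on $A_j$. By Lemma A.2(ii), its integral over $A_j\cap N_0$ tends to zero. Together with (10), this gives

$$
\limsup_n\int_{A_j}\psi_n\,d\mu\le c_*\int_{A_j}f^{1-\kappa}d\lambda .
$$

The integrals on the left are at most $C\tau\mu(A_j)^{1-\kappa}$ for all $n$, so we may sum over $j$. By (1), $n^\kappa\mathcal R(\widehat r_n,x)\le\psi_n(x)$. Since $\widehat r_n$ is linear, this upper bound and (9) prove the theorem. $\square$

### A.3. Proof of Theorem 4.1

For every unit vector $e\in\mathbb R^{d+1}$, the function $\langle e,\xi_x\rangle$ belongs to $\mathcal T_x$ and vanishes at $x$. Applying Lemma A.4 and maximizing over $e$ gives the first inequality. The second is trivial, and the third follows from (1) and Lemma A.3(i).

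For the last inequality, fix a probability density $g\in L^2(\mu)$. Put $B=|\int\xi_xg\,d\mu|$ and $J=\int g^2d\mu\ge1$. Condition on $X_1,\dots,X_{n-1}$ and regard $G_n$ as a function of $X_n$. Since $|v_{n-1}|^2\le R_{n-1}$,

$$
\int G_n^+g\,d\mu\ge R_{n-1}-B\sqrt{R_{n-1}}\ge\frac{R_{n-1}-B^2}{2}.
$$

By the Cauchy–Schwarz inequality, $\int(G_n^+)^2d\mu\ge((R_{n-1}-B^2)^+)^2/(4J)$. Put $\delta_n=\mathbb ER_n-B^2$. Lemma A.3(ii) and Jensen's inequality give

$$
\delta_n\le\delta_{n-1}-\frac{(\delta_{n-1}^+)^2}{4\tau J},\qquad\delta_1\le\tau .
$$

If $\delta_n>0$, all earlier terms are positive and $1/\delta_j\ge1/\delta_{j-1}+1/(4\tau J)$ for $2\le j\le n$. Hence, in all cases,

$$
\mathbb ER_n\le B^2+\frac{4\tau J}{n}.
$$

Taking the infimum over $g$ gives $2\,\mathbb ER_n\le8(\tau/\sigma^2)\varrho_n(x)$, which is the stated bound. $\square$

### A.4. Proof of Corollary 4.1

Let $b=n^{-2/(d+j+4)}$. Lemma A.5, applied with the inner normals of the $j$ facets containing $x$, gives $\varrho_n(x)\ge cb^2$.

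Conversely, let $A$ be the box that extends from $x$ by $b$ along these normals, and by $\sqrt b$ on both sides of $x$ along the other $d-j$ axes. For large $n$ it lies in $S$. The density $g=\mathbb 1_A/(f\lambda(A))$ satisfies $|\int\xi_xg\,d\mu|\le Cb$ and $\int g^2d\mu\le Cb^{-(d+j)/2}$. Hence $\varrho_n(x)\le Cb^2$, and Theorem 4.1 concludes the proof. $\square$

### A.5. Proof of Theorem 4.2

By (1) and Lemma A.3, both $\mathcal R(r_n,x)$ and $\mathcal R(\widehat r_n,x)$ are at most $10\tau s_n(x)$. Summing Lemma A.2(i) over a partition and taking the infimum gives

$$
\int s_n\,d\mu\le5\cdot6^4\,\Lambda(\mu)\,n^{-\kappa}.\tag{11}
$$

Since $\tau\le32(L^2+\sigma^2)$, the theorem follows. $\square$

### A.6. Proof of Theorem 5.1

Constants may depend on $S$, $f_0$, $f_1$, $L$, $\sigma$ and $p$.

#### A.6.1. Upper bounds

Given the covariates, the Marcinkiewicz–Zygmund and Minkowski inequalities bound the $p$th absolute moment of $\sum_iw_i(Y_i-r(X_i))$ by $C(\sigma^2\sum_iw_i^2)^{p/2}$. By Lemma A.3, the $p$th absolute moment of the error of either estimator at $x$ is therefore at most $C\,\mathbb ER_n^{p/2}\le Cs_n(x)^{p/2}$. We shall prove that

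$$
\int_Ss_n^{(d+4)/2}\,d\lambda\le Cn^{-2},\qquad\sup_Ss_n^{1/2}\le Cn^{-1/(d+2)}.\tag{12}
$$

Part 1 then follows from Hölder's inequality when $p\le d+4$. When $p>d+4$, it follows by bounding the factor $s_n^{(p-d-4)/2}$ by its supremum.

The proof of (12) uses caps and their polar bodies, as in the approximation theory of convex bodies [1, 2]. For $y\in\mathbb R^d$, let $z_y$ be the point of $S$ nearest to $y$, and put

$$
\phi_y(z)=|z-y|^2-|z_y-y|^2,\qquad P(y,b)=\{z\in S:\phi_y(z)\le b\}.
$$

By convexity,

$$
z_y+t\big(P(y,b)-z_y\big)\subset P(y,tb),\qquad0\le t\le1.\tag{13}
$$

The function $b\mapsto nf_0b^2\lambda(P(y,b))$ increases continuously and strictly from $0$ to $\infty$. Let $b(y)$ be the point at which it equals one.

*Step 1: reduction to caps.* We show that, for $x\in S$,

$$
s_n(x)^{1/2}\le\sup\{b(y):\ |y|\le2,\ x\in P(y,b(y))\}.\tag{14}
$$

Let $0<b<s_n(x)^{1/2}$. There is $\theta$ with $|\theta|\le1$ such that $W=W(x,\theta,\sqrt b)$ satisfies $nf_0b^2\lambda(W\cap S)<1$. For $0\le t\le1$ and $y_t=x-t\theta/2$, we have

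$$
\phi_{y_t}(z)-\phi_{y_t}(x)=t\langle\theta,z-x\rangle+|z-x|^2 .
$$

If $\phi_{y_1}(x)\le b$, then $x\in P(y_1,b)\subset W$. Otherwise, since $\phi_{y_0}(x)=0$, there is $t\in(0,1)$ with $\phi_{y_t}(x)=b$. The right-hand side above is then nonpositive on $P(y_t,b)$, and dividing by $t$ shows that $x\in P(y_t,b)\subset W$. In both cases we have found $y$ with $|y|\le2$, $x\in P(y,b)$ and $b<b(y)$. This proves (14).

*Step 2: a small cap is shared by many centers.* Fix $y$ with $|y|\le2$, and write $b=b(y)$ and $P=P(y,b)$. Let

$$
\Gamma=\{y':\ |\langle y'-y,z-z'\rangle|\le b/4\text{ for all }z,z'\in P\}.
$$

By John's theorem [12], $P$ contains an ellipsoid whose dilate by the factor $d$ about its center contains $P$. The volumes of a centered ellipsoid and of its polar have product $\omega_d^2$. Therefore

$$
\lambda(\Gamma)\ge\frac{c\,b^d}{\lambda(P)}\ge c\,n\,b^{d+2}.\tag{15}
$$

Put $b_1=\max\{9,(f_0\lambda(S))^{-1/2}\}$. Since $\phi_y\le9$ on $S$, we have $b\le b_1$ and $P(y,b_1)=S$. By (13), $P$ contains a translate of $(b/b_1)S$. This has two consequences. First, $nb^{d+2}\le C$, which with (14) proves the second bound in (12). Second, $\Gamma$ lies in a ball $\mathbb B$ that depends neither on $y$ nor on $n$.

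Let $y'\in\Gamma$ and $\ell(z)=-2\langle y'-y,z-z_y\rangle$. We have $|\ell|\le b/2$ on $P$, and hence, by (13), $|\ell|\le\frac12\max(b,\phi_y)$ on $S$. The function $\phi_y+\ell$ differs from $\phi_{y'}$ by a constant, vanishes at $z_y$, and is at least $-b/2$ on $S$. Since $\min_S\phi_{y'}=0$, we get

$$
\phi_y+\ell\le\phi_{y'}\le\phi_y+\ell+b/2 .
$$

It follows that $P(y',b/2)\subset P\subset P(y',2b)$. By the definition of $b(y')$,

$$
b/2\le b(y')\le2b,\qquad P\subset P(y',4b(y')).\tag{16}
$$

*Step 3: integration over the centers.* Put

$$
\Phi(x)=\int_{\mathbb B}b(y')^2\,\mathbb 1_{\{x\in P(y',4b(y'))\}}\,dy' .
$$

By (15) and (16), $\Phi(x)\ge cn\,b(y)^{d+4}$ whenever $|y|\le2$ and $x\in P(y,b(y))$. By (14), $s_n^{(d+4)/2}\le C\Phi/n$ on $S$. On the other hand, Fubini's theorem and (13) give

$$
\int_S\Phi\,d\lambda\le4^d\int_{\mathbb B}b(y')^2\lambda\big(P(y',b(y'))\big)\,dy'=\frac{4^d\lambda(\mathbb B)}{nf_0}.
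$$

This proves (12).

#### A.6.2. Lower bound

The polynomials $r^{(0)}(z)=L|z|^2/2$ and $r^{(i)}(z)=Lz_i/2$, for $1\le i\le d$, satisfy $(A2)$. Each coordinate of $\xi_x$ is a linear combination of the functions $r^{(i)}-r^{(i)}(x)$, with coefficients bounded uniformly in $x\in S$. Take errors equal to $\pm\sigma$. By Lemma A.4, at each $x$ one of these $d+1$ models has mean squared error at least $c\varrho_n(x)$. Applying Jensen's inequality and summing over the models, we get

$$
\mathcal L_p(\bar r)\ge c\int\varrho_n^{p/2}\,d\mu .
$$

Lemma A.5 with $j=0$ gives the term $n^{-2p/(d+4)}$.

For the other term, let $b=n^{-2/(d+5)}$ and fix an interior point $z_*$ of $S$. The set $S\setminus(z_*+(1-b)(S-z_*))$ has volume at least $b\lambda(S)$. Each of its points is within $2b$ of the boundary of $S$, and hence of a supporting hyperplane. Lemma A.5 with $j=1$ gives $\varrho_n\ge cb^2$ on this set, so $\mathcal L_p(\bar r)\ge cb^{p+1}$.

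Finally, $(p+1)/(d+5)<p/(d+4)$ exactly when $p>d+4$, which gives the last assertion of the theorem. $\square$

### A.7. Proof of Proposition 5.1

Let $N$ be the number of accepted points. Let $Z_1,\dots,Z_N$ be their offsets from $x$, and let $\theta_0=0,\theta_1,\dots,\theta_N$ be the successive states. By (4), $|Z_j|<2$, so the truncation in $\zeta_x$ plays no role.

Put $\ell_j=\theta_{j-1}+Z_j-\theta_j$. Either $\ell_j=0$, or $|\theta_j|=1$ and $|\theta_{j-1}+Z_j|=1+|\ell_j|$. In both cases, using (4),

$$
|\theta_j|^2+2|\ell_j|\le|\theta_{j-1}+Z_j|^2\le|\theta_{j-1}|^2-|Z_j|^2+2j^{-1/\beta}.
$$

Summing gives $\sum_j(2|\ell_j|+|Z_j|^2)\le C_\beta N^{1-1/\beta}$. For $N\ge1$, it follows that

$$
\Big|\sum_jZ_j\Big|\le1+\sum_j|\ell_j|\le C_\beta\sqrt N,\qquad\sum_j|Z_j|^\beta\le N^{1-\beta/2}\Big(\sum_j|Z_j|^2\Big)^{\beta/2}\le C_\beta\sqrt N .
$$

The weights of $\widetilde r_n(x)$ therefore satisfy $Q_x(w)\le C_\beta\tau/(N+1)$. This also holds when $N=0$.

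Fix an admissible $h$. Let $N'$ be the number of $i\le n$ with $X_i\in W(x,\theta,h)$, where $\theta$ is the state just before $X_i$ is read. Then $N'$ stochastically dominates a binomial variable with parameters $n$ and $D_h(x)$. If $1/(N+1)\ge h^{2\beta}$, every threshold used in (4) was at least $h^2$, so $N\ge N'$. Hence

$$
\mathbb E\frac1{N+1}\le h^{2\beta}+\frac1{nD_h(x)}\le2h^{2\beta}.
$$

Thus $\mathbb E(N+1)^{-1}\le2s_n(x)$, which is also true when no $h$ is admissible. The proposition follows from (1) and (11). $\square$
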